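\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\qed\par\medskip}

\newcommand{\SM}{\mathit{SM}}
\newcommand{\JM}{\mathit{JM}}
\newcommand{\CSM}{\mathit{CSM}}
\newcommand{\Bd}{\mathit{Body}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fk}[1]{#1^{\mid}}
\newcommand{\den}[1]{\llbracket #1\rrbracket}
\newcommand{\fden}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\down}{{\downarrow}}
\newcommand{\eqF}{\equiv_{F}}
\newcommand{\eqJ}{\equiv_{J}}

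\title{Strong Equivalence Separates Forks from Justified Models\\ in Answer Set Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aguado, Cabalar, Mu\~niz, P\'erez and Vidal proved that forks, justified models and a relaxation of Determining Inference give the same models to every finite propositional disjunctive program.
We show that this coincidence does not extend to strong equivalence when each formalism uses its own contexts, that is, arbitrary forks in the first case and programs in the other two.
Four atoms suffice to separate the two resulting relations.
Both are $\Pi^P_2$-complete, but they depend very differently on the joint treewidth $k$ of the compared programs.
For forks, strong equivalence is decidable in time $2^{2^{O(2^k/\sqrt k)}}n^{O(1)}$, and under the Exponential Time Hypothesis the term $2^k/\sqrt k$ is optimal up to a constant factor.
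For justified models, it is coNP-complete for every fixed $k\ge 32$.
For stable models, by comparison, time $2^{O(k)}n^{O(1)}$ is enough.
Our lower bounds hold for negation-free programs with at most two atoms per head that differ in a single tautological rule.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{Answer Set Programming} (ASP), a disjunctive rule head is usually interpreted through minimal models \citep{GL91}.
Several proposals give up minimality and let each applicable rule contribute one of its head atoms, regardless of what the other rules contribute.
\citet{ACMPV25} recently proved that three of them yield the same models: the \emph{forks} of \citet{forks}, the \emph{justified models} of \citet{CM24}, and a relaxed form of the \emph{Determining Inference} (DI) semantics of \citet{SE19}.
They also showed that the existence of such a model is NP-complete, whereas the existence of a stable model is $\Sigma^P_2$-complete \citep{EG95}.

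We ask whether the coincidence and the lower complexity survive when we pass from whole programs to replaceable parts of programs.
Two programs are \emph{strongly equivalent} \citep{LPV01} if exchanging one for the other preserves the models in every context.
A very simple case is the addition of the tautology
\begin{equation}
r_0:\qquad g\vee s\leftarrow g \label{f:taut}
\end{equation}
This rule never affects stable models.
Under the non-minimal reading, however, it is one more opportunity to derive $s$, and it is harmless only if the rest of the program can always make up for it.
Take the program
\begin{equation}
g\vee s\leftarrow a \qquad\quad g\vee s\leftarrow b\qquad\quad a\leftarrow g\qquad\quad b\leftarrow g \label{f:four}
\end{equation}
As we will see, adding $r_0$ to \eqref{f:four} preserves the justified models whatever other rules are present.
Yet the two corresponding forks are not strongly equivalent.
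The reason is that the language of forks retains ordinary disjunction, and a context that uses it can observe more.

Our main results show that the two relations also differ sharply in complexity.
Let $n$ be the size of the two programs and $k$ their joint treewidth.
Strong equivalence under stable models is coNP-complete \citep[see][]{PTW09} and decidable in time $2^{O(k)}n^{O(1)}$.
Both non-minimal relations turn out to be $\Pi^P_2$-complete.
For forks, we give an algorithm with the \emph{triple-exponential} running time $2^{2^{O(2^k/\sqrt k)}}n^{O(1)}$ and a matching lower bound under the Exponential Time Hypothesis (ETH).
For justified models, and so for relaxed DI, the problem is coNP-complete already for $k=32$.
Hence, unless $\mathrm{P}=\mathrm{NP}$, it has no algorithm of running time $f(k)\,n^{O(1)}$ for any function $f$.

We have found no earlier bounds in terms of treewidth for either relation.
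In ASP, \citet{Hecher22} showed that treewidth can distinguish problems of the same classical complexity, namely SAT and the consistency of normal programs.
Triple-exponential lower bounds are known for problems on the \emph{third} level of the polynomial hierarchy \citep{MM16,FHP20}.
The closest work to our bound for forks is by \citet{Foucaud24}, who obtained double-exponential lower bounds for graph problems in NP.
We find the same excess of one exponential on the second level, and we borrow their use of Sperner families to pass information through a small separator.

Section~\ref{sec:back} fixes the definitions.
Section~\ref{sec:two} separates the two relations and determines their classical complexity.
Sections~\ref{sec:forks} and~\ref{sec:JM} give the treewidth bounds for forks and for justified models, and Section~\ref{sec:conc} summarises them.
Proofs are collected in the appendices.

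\section{Background}\label{sec:back}

\subsection{Justified models and head selection}

A \emph{rule} $r$ has the form $p_1\vee\dots\vee p_m\leftarrow\Bd(r)$, where $m\ge0$, the $p_i$ are atoms, and the body is a conjunction of literals $p$, $\neg p$ or $\neg\neg p$.
We write $h(r)$ for the set of head atoms and $b^+(r)$ for the set of atoms that occur without negation in the body.
A \emph{program} is a finite set of rules with distinct labels, so it may contain several copies of a rule.
We omit the labels and write $P+R$ for the union of two programs after renaming their labels apart.
A program is \emph{binary} if no head has more than two atoms, and \emph{positive} if it has no negation and no empty heads.
A positive rule with one head atom is \emph{definite}.

\begin{definition}[Derivation, justified model]
Let $T$ be a set of atoms.
A \emph{derivation} in $P$ within $T$ is a sequence $p_1,\dots,p_m$ of distinct atoms of $T$, together with distinct rules $r_1,\dots,r_m$ of $P$, such that $p_i\in h(r_i)$, $T\models\Bd(r_i)$ and $b^+(r_i)\subseteq\{p_1,\dots,p_{i-1}\}$ for all $i$.
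A classical model $T$ of $P$ is \emph{justified}, written $T\in\JM(P)$, if some derivation lists all of $T$.
\end{definition}

Such a derivation is just a topological order of an explanation graph of \citet{CM24}.
Note that each rule can be used only once.

\begin{definition}[Selection, candidate stable model]
A \emph{$T$-selection} $\sigma$ for $P$ picks an atom $\sigma(r)\in h(r)\cap T$ for each $r\in P$ with $T\models\Bd(r)$.
A set $H\subseteq T$ is \emph{$\sigma$-closed} if $b^+(r)\subseteq H$ implies $\sigma(r)\in H$ for each of these rules.
We write $\cH_\sigma$ for the family of $\sigma$-closed sets, and $\cl_\sigma(X)$ for the least one that contains $X\subseteq T$.
We let $T\in\CSM(P)$ if $\cl_\sigma(\emptyset)=T$ for some $T$-selection $\sigma$.
\end{definition}

A $T$-selection exists exactly when $T\models P$.
The set $\CSM(P)$ is the relaxed DI semantics of \citet{ACMPV25}, in which rules with equal heads may select different atoms and no final minimisation is applied.
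We do not consider the original DI semantics here.

\subsection{Forks}

Forks extend propositional formulas with a connective `$\mid$' that may not occur inside a disjunction or an antecedent.
We recall their semantics \citep{forks} in a compact form.
A \emph{$T$-support} is a family of subsets of $T$ that is empty or contains $T$.
A formula $\varphi$ has the support $\den{\varphi}^T$, formed by the sets $H\subseteq T$ such that $\langle H,T\rangle$ satisfies $\varphi$ in the logic of Here-and-There (HT).
We only need the following cases.
The support of $\varphi$ is empty if $T\not\models\varphi$.
Otherwise, it consists of the sets $H$ with $p\in H$ for an atom $p$, and of those with $b^+(r)\subseteq H$ for $\Bd(r)$.
For a program, it consists of the sets $H$ that meet $h(r)$ for every rule $r$ with $H\in\den{\Bd(r)}^T$.

For a set $\Delta$ of $T$-supports, let $\down\Delta$ contain the $T$-supports that include some non-empty member of $\Delta$.
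The \emph{denotation} $\fden{F}^T$ of a fork $F$ satisfies
\begin{align*}
\fden{\varphi}^T&=\down\{\den{\varphi}^T\}\qquad\text{for a propositional formula }\varphi,\\
\fden{F\mid G}^T&=\fden{F}^T\cup\fden{G}^T,\\
\fden{F\wedge G}^T&=\down\{\cH\cap\cH' : \cH\in\fden{F}^T,\ \cH'\in\fden{G}^T\},\\
\fden{\varphi\to F}^T&=
\begin{cases}
\{2^T\}&\text{if }T\not\models\varphi,\\
\down\{(2^T\setminus\den{\varphi}^T)\cup\cH : \cH\in\fden{F}^T\}&\text{otherwise.}
\end{cases}
\end{align*}
The set $\SM(F)$ of \emph{stable models} of $F$ contains those $T$ with $\{T\}\in\fden{F}^T$.
For a program $P$, the fork $\fk P$ is the conjunction of its rules with `$\mid$' in place of `$\vee$'.

\begin{theorem}[\citealp{ACMPV25}, Theorems 4 and 5]\label{th:coincide}
$\JM(P)=\SM(\fk P)=\CSM(P)$ for every program $P$.
\end{theorem}

\begin{proposition}[\citealp{forks}, Proposition 11]\label{prop:den}
We have $\SM(F\wedge L)\subseteq\SM(G\wedge L)$ for all forks $L$ iff $\fden{F}^T\subseteq\fden{G}^T$ for all $T$.
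\end{proposition}

When these conditions hold, $F$ \emph{strongly entails} $G$.

\subsection{Treewidth}

A \emph{tree decomposition} of a program is a tree with a set $\chi(t)$ of atoms, called a \emph{bag}, at each node $t$.
The atoms of each rule must lie together in some bag, and the nodes whose bags contain a given atom must be connected.
The \emph{width} is the size of the largest bag minus one.
The \emph{treewidth} of the program is the least possible width, and its \emph{pathwidth} is the least width when the tree must be a path.
For a pair of programs $P,Q$, both measures refer to $P+Q$, and $n$ is the size of $P+Q$.
We never bound the width of contexts.

Under stable models, two programs are strongly equivalent iff they have the same HT-models \citep{LPV01}.
Dynamic programming decides this in time $2^{O(k)}n^{O(1)}$ for treewidth $k$.
It stores one of three truth values for each atom in the bag, and one bit for each program to record whether a rule has been violated.

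We use ETH \citep{IP01} only through its consequence that 3-SAT on $v$ variables cannot be decided in time $2^{o(v)}$.

\section{Two notions of strong equivalence}\label{sec:two}

\begin{definition}[Strong equivalence]
Let $P$ and $Q$ be programs.
We write $P\eqF Q$ if $\SM(\fk P\wedge L)=\SM(\fk Q\wedge L)$ for every fork $L$.
We write $P\eqJ Q$ if $\JM(P+R)=\JM(Q+R)$ for every program $R$.
\end{definition}

The first relation is the strong equivalence $\fk P\cong\fk Q$ used by \citet{forks,ACMPV25}.
By Theorem~\ref{th:coincide}, the second does not change if we replace $\JM$ by $\CSM$, and it amounts to allowing only contexts $L=\fk R$.
Thus $P\eqF Q$ implies $P\eqJ Q$.

We first express $\eqF$ in terms of selections.
Given $T$-selections $\sigma$ and $\tau$, possibly for different programs, we say that $\tau$ \emph{dominates} $\sigma$ if $\cH_\tau\subseteq\cH_\sigma$.
This holds iff $\sigma(r)\in\cl_\tau(b^+(r))$ whenever $\sigma(r)$ is defined, and also iff $\cl_\sigma(X)\subseteq\cl_\tau(X)$ for all $X\subseteq T$.

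\begin{proposition}\label{prop:sel}
$\fden{\fk P}^T=\down\{\cH_\sigma:\sigma\text{ is a $T$-selection for }P\}$.
Hence $\fk P$ strongly entails $\fk Q$ iff, for all $T$, each $T$-selection for $P$ is dominated by some $T$-selection for $Q$.
\end{proposition}

Selecting $g$ in the tautology $r_0$ has no effect on the closed sets, so only the selection of $s$ needs to be checked.

\begin{corollary}\label{cor:taut}
$P\eqF P+r_0$ iff, for every $T\supseteq\{g,s\}$, each $T$-selection for $P$ is dominated by some $T$-selection $\tau$ for $P$ with $s\in\cl_\tau(\{g\})$.
\end{corollary}

\begin{example}
Let $P$ be the program \eqref{f:four}.
If a derivation obtains $s$ from $r_0$, it uses at most one of the two disjunctive rules of $P$, since $g$ is derived only once.
The body of the other one follows from $g$, so that rule can take the place of $r_0$.
This is why $P\eqJ P+r_0$.

Now take the ordinary disjunction $a\vee b$ as context and let $T=\{a,b,g,s\}$.
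For $T$ to be stable, a \emph{single} selection must produce $T$ both from $a$ and from $b$.
This forces both disjunctive rules of $P$ to select $g$, and then only $r_0$ can provide $s$.
So $T$ is a stable model of $\fk{(P+r_0)}\wedge(a\vee b)$ but not of $\fk P\wedge(a\vee b)$.
\end{example}

No fixed number of binary disjunctions in the context closes this gap.
Call a fork $\fk R\wedge D$ a \emph{$d$-context} if $R$ is any program and $D$ is a binary program of at most $d$ rules, in which `$\vee$' is kept.
The $0$-contexts are those that define $\eqJ$.

\begin{theorem}\label{th:hier}
For each $d\ge0$ there is a positive binary program $P_d$ such that $\fk{P_d}$ and $\fk{(P_d+r_0)}$ have the same stable models in every $d$-context, but not in every $(d+1)$-context.
For $d=0$ it is the program \eqref{f:four}.
In particular, $\eqF$ is strictly finer than $\eqJ$.
\end{theorem}

Classical complexity does not tell the two relations apart.

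\begin{theorem}\label{th:pi2}
Deciding $P\eqF Q$ and deciding $P\eqJ Q$ are both $\Pi^P_2$-complete.
Hardness holds when $P$ is positive and binary and $Q=P+r_0$.
\end{theorem}

\section{Forks}\label{sec:forks}

The condition in Corollary~\ref{cor:taut} has two quantifiers over selections, followed by a polynomial-time test.
By analogy with quantified Boolean formulas, one might expect a double-exponential dependence on treewidth.
The third exponential comes from the test itself: one selection has to work from many different rule bodies, and $k$ atoms can form $\Theta(2^k/\sqrt k)$ incomparable bodies.

Following an idea of \citet{LM17}, we express unsatisfiability by saying that, for every assignment, there is a short code that names a false clause.
We keep a copy of this code at every literal, and use one incomparable body for each bit to make the copies agree.

Let $\varphi$ be a CNF formula with $m\ge3$ clauses of three literals each.
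Put $K=\lceil\log_2m\rceil\ge2$ and give the clauses distinct codes in $\{0,1\}^K$.
Let $\ell$ be least with $\binom{\ell}{\lfloor\ell/2\rfloor}\ge K$.
Take a set $A$ of $\ell$ atoms and distinct subsets $A_1,\dots,A_K\subseteq A$ of size $\lfloor\ell/2\rfloor$.
These subsets are non-empty and none contains another.

For each variable $y$ we use atoms $y^0$ and $y^1$, which stand for its two values.
Number the $N=3m$ literal occurrences so that those of the same variable are consecutive.
For occurrence $i$, let $\gamma(i)$ be the code of its clause and $t(i)\in\{1,2,3\}$ its position in that clause.
Let $c_{i,0}$ denote the atom that makes it false, that is, $y^0$ for the literal $y$ and $y^1$ for $\neg y$.
The program $P_\varphi$ has the following rules, for $1\le i\le N$, $1\le j\le K$ and $\beta\in\{0,1\}$:
\begin{align}
&y^0\vee y^1 &&\text{for each variable }y \tag{F1}\\
&p_{i,j}^0\vee p_{i,j}^1\leftarrow\textstyle\bigwedge A_j \tag{F2}\\
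&e_i^\beta\leftarrow e_{i-1}^\beta\wedge p_{i,j}^\beta &&\text{omitting }e_0^\beta\text{ when }i=1 \tag{F3}\\
&g\leftarrow e_N^\beta \tag{F4}\\
&a\leftarrow g &&\text{for each }a\in A \tag{F5}\\
&c_{i,j}\leftarrow c_{i,j-1}\wedge p_{i,j}^{\gamma(i)_j} \tag{F6}\\
&f_{t(i)}\leftarrow c_{i,K} \tag{F7}\\
&s\leftarrow f_1\wedge f_2\wedge f_3 \tag{F8}\\
&w\leftarrow s &&\text{for each }w\in W\setminus\{s\} \tag{F9}
\end{align}
Here $W$ is the set of all atoms of the program other than the atoms $y^\beta$.

Rules (F2) choose the copies of the code.
Starting from $A_j$ alone, only the $j$-th bits are produced, and (F3) and (F4) reach $g$ only if these bits all agree.
From $g$ all bits are produced, and (F6)--(F8) check that the code names a false clause.
Finally, (F9) is the saturation of \citet{EG95}.
It hides which code was chosen.

\begin{proposition}\label{prop:redF}
$P_\varphi\eqF P_\varphi+r_0$ iff $\varphi$ is unsatisfiable.
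The pathwidth of $P_\varphi+r_0$ is at most $\ell+14$.
\end{proposition}

The width is thus only $O(\log\log m)$, which gives the lower bound.

\begin{theorem}\label{th:lowerF}
There is a constant $c>0$ such that, under ETH, no algorithm decides $P\eqF P+r_0$ in time
\[
2^{2^{\,c\,2^k/\sqrt k}}\,n^{O(1)}
\]
for all positive binary programs $P$, where $k$ is the pathwidth of $P+r_0$.
The same therefore holds for treewidth.
\end{theorem}

The factor $\sqrt k$ in this bound is exact.
Although there are $2^{\Theta(2^k)}$ supports on $k$ atoms, those of the form $\cH_\sigma$ are \emph{closure systems}: they contain the ground set and are closed under intersection.
The number of closure systems on $k$ elements is
\begin{equation}
2^{(1+o(1))\binom{k}{\lfloor k/2\rfloor}} \label{f:moore}
\end{equation}
by a theorem of \citet{Alekseev89}; see also \citet{Pippenger99}.
Our algorithm works with closure systems only.

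\begin{theorem}\label{th:upperF}
For any pair of programs of treewidth $k\ge1$, with negation and heads of any size allowed, $P\eqF Q$ can be decided in time $2^{2^{O(2^k/\sqrt k)}}n^{O(1)}$.
\end{theorem}

\section{Justified Models}\label{sec:JM}

Since $\eqJ$ quantifies over fewer contexts, it might seem easier to decide.
But a program used as context has to expose a difference along a single derivation.
It must therefore find a suitable \emph{order} in which to use up the disjunctive rules, and small width does not make that search easy.
We isolate the ordering problem first.

\begin{definition}[Checker, schedule]
A \emph{checker} $\cA$ for the \emph{events} $1,\dots,N$ has a finite set of states, an initial state $q_0$, a set of rejecting states, and transition functions $\delta_1,\dots,\delta_N$.
On a set $E$ of events it computes $q_i=\delta_i(q_{i-1},\beta_i)$, where $\beta_i=1$ if $i\in E$ and $\beta_i=0$ otherwise.
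It \emph{rejects} $E$ if $q_N$ is rejecting, and \emph{accepts} $E$ otherwise.
A \emph{schedule} is an ordering $\pi_1,\dots,\pi_N$ of the events such that $\{\pi_1,\dots,\pi_{j-1}\}$ is accepted for all $1\le j\le N$.
\end{definition}

\begin{proposition}\label{prop:sched}
It is NP-hard to decide whether a checker with $13$ states has a schedule.
\end{proposition}

The proof encodes bin packing by interleaving words, in the spirit of known reductions for shuffles and constrained topological sorting \citep{WH84,AP18}.
Given a checker $\cA$, the program $P_\cA$ has the following rules, for all events $i$ and states $q$:
\begin{align}
&a_i\vee c_i\leftarrow x_i \tag{J1}\\
&x_i\leftarrow g \tag{J2}\\
&u\leftarrow c_i \tag{J3}\\
&s\leftarrow g\wedge u \tag{J4}\\
&x_i\vee v_i\leftarrow u \tag{J5}\\
&z_{0,q_0}\leftarrow u \tag{J6}\\
&z_{i,\delta_i(q,0)}\leftarrow z_{i-1,q}\wedge c_i \tag{J7}\\
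&z_{i,\delta_i(q,1)}\leftarrow z_{i-1,q}\wedge v_i\wedge a_i \tag{J8}\\
&s\leftarrow z_{N,q} &&\text{if $q$ is rejecting} \tag{J9}\\
&p\leftarrow s &&\text{for each atom $p\ne s$ above} \tag{J10}
\end{align}

By (J4), the rule $r_0$ is useless once $u$ is available.
A context that makes $r_0$ matter must therefore force every rule (J1) to be spent on $a_i$.
It can do so one event at a time, by supplying $x_i$ and waiting for $a_i$.
At any of these steps, a derivation may take $c_i$ instead, obtain $u$, and run the checker on the set of past events.
It cannot misreport this set.
For a past event $e$, the atom $c_e$ is no longer available, and for a future event, (J5) gives only one of $x_e$ and $v_e$.

\begin{proposition}\label{prop:redJ}
$P_\cA\eqJ P_\cA+r_0$ iff $\cA$ has no schedule.
\end{proposition}

\begin{theorem}\label{th:JM}
For every fixed $k\ge32$, deciding $P\eqJ Q$ for pairs of treewidth at most $k$ is coNP-complete.
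Hardness holds for pathwidth at most $32$, with $Q=P+r_0$ and $P$ a positive binary program with at most three atoms per body.
\end{theorem}

By Theorem~\ref{th:pi2}, there is a polynomial-time reduction from $\eqJ$ to $\eqF$.
Theorems~\ref{th:upperF} and~\ref{th:JM} show that such a reduction cannot keep the width bounded, even with new atoms, since it would then solve a coNP-hard problem in polynomial time.

\begin{corollary}
Unless $\mathrm{P}=\mathrm{NP}$, there is no polynomial-time map from pairs of programs $P,Q$ to pairs of programs $P',Q'$ such that $P\eqJ Q$ iff $P'\eqF Q'$, and the treewidth of $P',Q'$ is bounded by a function of the treewidth of $P,Q$.
\end{corollary}

\section{Conclusions}\label{sec:conc}

Forks, justified models and relaxed DI agree on the models of a program, but forks disagree with the other two on when one program may replace another.
Moreover, their complexity advantage over stable models is reversed for strong equivalence.
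Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\hline
 & Model existence & Strong equivalence & Strong equivalence at treewidth $k$\\
\hline
Stable models & $\Sigma^P_2$-complete & coNP-complete & $2^{O(k)}n^{O(1)}$\\
Forks & NP-complete & $\Pi^P_2$-complete & $2^{2^{O(2^k/\sqrt k)}}n^{O(1)}$, tight under ETH\\
$\JM$ and $\CSM$ & NP-complete & $\Pi^P_2$-complete & coNP-complete for fixed $k\ge32$\\
\hline
\end{tabular}
\caption{Complexity for finite propositional disjunctive programs. The first row and the column on model existence were already known.}
\label{tab:summary}
\end{table}

We have not tried to optimise the constant $32$, and the least width at which $\eqJ$ becomes hard remains open.
So does the complexity, at bounded width, of equivalence in all $d$-contexts for a fixed $d\ge1$.

\appendix

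\section{Ordered contexts}

The upper bounds for $\eqJ$ rely on a normal form for contexts.
Here and below we use Theorem~\ref{th:coincide} freely to pass between derivations and selections.

\begin{definition}[Ordered context]
Let $p_1,\dots,p_m$ be a list of distinct atoms, let $U=\{p_1,\dots,p_m\}$, and let $S\subseteq\{1,\dots,m\}$.
The \emph{ordered context} $O$ given by these data consists of the rules $p_i\leftarrow p_1\wedge\dots\wedge p_{i-1}$ for $i\in S$.
\end{definition}

\begin{lemma}\label{lem:ord}
With this notation:
\begin{enumerate}
\item[(a)] $U\in\JM(Q+O)$ iff some $U$-selection $\tau$ for $Q$ satisfies $p_i\in\cl_\tau(\{p_1,\dots,p_{i-1}\})$ for all $i\notin S$.
\item[(b)] If $\JM(P+R)\not\subseteq\JM(Q+R)$ for some program $R$, then there is an ordered context $O$, on a set $U$ of atoms of $P+Q$, with $U\in\JM(P+O)\setminus\JM(Q+O)$.
\item[(c)] For fixed $k$ and $Q$ of treewidth at most $k$, one can decide $U\in\JM(Q+O)$ in polynomial time.
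\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given such a $\tau$, induction on $i$ shows that every set closed under $\tau$ and $O$ contains every $p_i$.
Conversely, let $\tau$ be such that $U$ is the only set closed under $\tau$ and $O$.
Suppose that $i\notin S$ and that $Z=\cl_\tau(\{p_1,\dots,p_{i-1}\})$ does not contain $p_i$.
The rules of $O$ with index below $i$ have their heads in $Z$, and those with index above $i$ have $p_i$ in their bodies.
So $Z\neq U$ is also closed under $O$, a contradiction.

(b) Take $T\in\JM(P+R)\setminus\JM(Q+R)$ and a derivation $\Delta$ of $T$ in $P+R$.
Let $p_1,\dots,p_m$ be the atoms of $T$ that occur in $P+Q$, in the order of $\Delta$.
Let $S$ contain the indices of those derived by rules of $R$.
Restricting $\Delta$ to $U$, with the rules of $O$ in place of those of $R$, shows that $U\in\JM(P+O)$.

Suppose that $U\in\JM(Q+O)$, and take $\tau$ from (a).
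It is also a $T$-selection for $Q$.
Extend it to $R$ by selecting as $\Delta$ does, and arbitrarily in the rules that $\Delta$ does not use.
By induction along $\Delta$, every atom of $T$ lies in the closure of $\emptyset$.
Indeed, an atom that $\Delta$ derives by a rule of $R$ is obtained by the same rule, and one that it derives by a rule of $P$ is obtained by the condition in (a).
Hence $T\in\JM(Q+R)$, a contradiction.

(c) We claim that $\tau$ satisfies the condition in (a) iff there are positive integers $\theta(p_i)\le im$ such that, for each $i$, one of the following holds:
\begin{itemize}
\item $p_i=\tau(r)$ for some rule $r$ with $\theta(p)<\theta(p_i)$ for all $p\in b^+(r)$;
\item $i\in S$ and $\theta(p_i)=im$.
\end{itemize}
Suppose $\theta$ exists.
In the second case, $p_1,\dots,p_{i-1}$ all have smaller values than $p_i$.
So induction on $\theta$ shows that $U$ is the only set closed under $\tau$ and $O$, and the proof of (a) applies.

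Conversely, suppose $\tau$ satisfies the condition, and put $Z_i=\cl_\tau(\{p_1,\dots,p_i\})$ for $0\le i\le m$.
Give the atoms of $Z_0$ the values $1,2,\dots$ in an order in which they are produced.
If $Z_i\ne Z_{i-1}$, then $p_i\notin Z_{i-1}$ and so $i\in S$.
In that case give $p_i$ the value $im$, and give the other atoms of $Z_i\setminus Z_{i-1}$ the values $im+1,im+2,\dots$ in an order in which they are produced.
These other atoms have indices above $i$ and values below $(i+1)m$, so all bounds hold.

The existence of $\tau$ and $\theta$ is decided by dynamic programming on a tree decomposition of $Q$, with singleton bags added for atoms of $U$ that do not occur in $Q$.
For each atom of $U$ in the current bag, we store its value and a bit that says whether one of the two cases has been established.
Each rule $r$ is handled at one node whose bag contains its atoms, where $\tau(r)$ is chosen if $U\models\Bd(r)$.
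An atom may leave the bag only if its bit is set.
There are at most $(2m^2)^{k+1}$ states per node.
\end{proof}

\section{Proofs}

\begin{proofof}{Proposition~\ref{prop:sel}}
If $T\not\models\Bd(r)$, the denotation of $\fk r$ is $\{2^T\}$.
Otherwise, the clauses for atoms, `$\mid$' and implication give
\[
\fden{\fk r}^T=\down\bigl\{\{H\subseteq T: b^+(r)\not\subseteq H\text{ or }p\in H\}\ :\ p\in h(r)\cap T\bigr\}.
\]
This also holds for an empty head, where both sides are empty.
The clause for conjunction intersects one such family for each rule, and these intersections are exactly the families $\cH_\sigma$.
This proves the first statement.
It follows that $\fden{\fk P}^T\subseteq\fden{\fk Q}^T$ iff each $\cH_\sigma$ for $P$ includes some $\cH_\tau$ for $Q$.
Proposition~\ref{prop:den} gives the second statement.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:hier}}
Let $P_d$ consist of the rules $g\vee s\leftarrow a_j$ and $a_j\leftarrow g$ for $j\in\{0,1\}^{d+1}$.
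We call the first of these \emph{rule $j$}.

For any program $D$, the support $\den{D}^T$ is the union of the families $\cH_\rho$ over all $T$-selections $\rho$ for $D$.
To see that $H\in\den{D}^T$ lies in this union, select a head atom in $H$ whenever there is one; the other inclusion is immediate.
By Proposition~\ref{prop:sel}, for any program $Q$ we thus have $T\in\SM(\fk Q\wedge D)$ iff $T\models D$ and
\begin{equation}
\text{some $T$-selection $\sigma$ for $Q$ has }\cl_{\sigma\cup\rho}(\emptyset)=T\text{ for all $T$-selections $\rho$ for $D$.} \label{f:ctx}
\end{equation}

Let $\fk R\wedge D$ be a $d$-context and $T\models D$.
There are at most $2^d$ selections $\rho$.
If \eqref{f:ctx} holds for $Q=P_d+R$, then it holds for $Q=P_d+r_0+R$, by selecting $g$ in $r_0$ when $g\in T$.
Conversely, let $\sigma$ witness \eqref{f:ctx} for $P_d+r_0+R$.
We can simply drop $r_0$ unless $\sigma(r_0)=s$, in which case $T$ contains $g$, $s$ and all $a_j$.

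Suppose that every rule $j$ selects $g$.
For each $\rho$, fix a derivation of $T$ that follows $\sigma\cup\rho$.
It derives $g$ once, so it uses at most one rule $j$.
Since $2^{d+1}>2^d$, some rule $j$ is used in none of these derivations, and we may change its selection to $s$.
So we may assume that some rule $j$ selects $s$.
Together with $a_j\leftarrow g$, this rule produces $s$ from $g$, and dropping $r_0$ does not change the closed sets.

For the separation, let $D$ consist of $u_i^0\vee u_i^1$ for $1\le i\le d+1$.
Let $R$ consist of all rules $a_j\leftarrow u_1^{j_1}\wedge\dots\wedge u_{d+1}^{j_{d+1}}$ and $u_i^\beta\leftarrow g\wedge s$, and let $T$ contain all atoms.
With $r_0$ present, select $s$ in $r_0$ and $g$ in every rule $j$.
Each $\rho$ then yields some $a_j$, then $g$ and $s$, and then all of $T$.
Without $r_0$, condition \eqref{f:ctx} fails.
If no rule $j$ selects $s$, then $T\setminus\{s\}$ is closed.
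If some rule $j$ selects $s$, then $\{u_1^{j_1},\dots,u_{d+1}^{j_{d+1}},a_j,s\}$ is closed for the $\rho$ that selects the atoms $u_i^{j_i}$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:pi2}}
Domination can be tested in polynomial time by computing the sets $\cl_\tau(b^+(r))$.
So $\eqF$ is in $\Pi^P_2$ by Proposition~\ref{prop:sel}.
By Lemma~\ref{lem:ord}(b), $P\not\eqJ Q$ iff there is an ordered context for which $U$ is justified with one program but not with the other.
Being justified is an NP property, so this is a $\Sigma^P_2$ condition.

For hardness, take a formula $\forall X\exists Y\,\psi$ with $\psi$ in CNF and $X\ne\emptyset$.
Let $P$ consist of:
\begin{itemize}
\item the fact $g$, and $z^0\vee z^1$ for each $z\in X\cup Y$;
\item $d_C\leftarrow z^\beta$ for each clause $C$ that is satisfied by giving $z$ the value $\beta$;
\item $s\leftarrow\bigwedge_C d_C$, and $y^\beta\leftarrow s$ for each $y\in Y$ and $\beta\in\{0,1\}$.
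\end{itemize}

Suppose the formula is true.
Let $\sigma$ be a $T$-selection for $P$ with $s\in T$, so that $T$ contains both atoms of each $y\in Y$.
The choices of $\sigma$ for $X$ form an assignment.
Let $\tau$ keep these choices and select values for $Y$ that satisfy $\psi$.
Then $\cl_\tau(\emptyset)$ contains $s$ and all atoms $y^\beta$ with $y\in Y$.
Hence $\tau$ dominates $\sigma$, and $P\eqF P+r_0$ by Corollary~\ref{cor:taut}.

Suppose instead that some assignment $\alpha$ to $X$ has no satisfying extension.
Let $T$ be the set of all atoms, and let $R$ contain $p\leftarrow s\wedge\bigwedge_{x\in X}x^{\alpha(x)}$ for each $p\in T$.
Then $T\in\JM(P+r_0+R)$: derive $g$, $s$ and the atoms $x^{\alpha(x)}$, and use $R$ for the rest.
A derivation of $T$ in $P+R$ must use $R$, since it obtains both $x^0$ and $x^1$ for $x\in X$.
Before its first use of $R$, it derives $s$ and all $x^{\alpha(x)}$ by rules of $P$.
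So the atoms $z^\beta$ that precede $s$ form a partial assignment that agrees with $\alpha$ and satisfies every clause, which is impossible.
Hence $P\not\eqJ P+r_0$.

Since $\eqF$ implies $\eqJ$, the reduction is correct for both relations.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:redF}}
We use Corollary~\ref{cor:taut} in both directions.

\smallskip\noindent\textbf{From right to left.}
Let $\varphi$ be unsatisfiable, let $g,s\in T$, and let $\sigma$ be a $T$-selection for $P_\varphi$.
Since $T\models P_\varphi$, rules (F9) give $W\subseteq T$.
The choices of $\sigma$ in (F1) form an assignment, which falsifies some clause.
Let $\gamma$ be the code of that clause.
Let $\tau$ agree with $\sigma$, except that it selects $p_{i,j}^{\gamma_j}$ in (F2) for all $i$ and $j$.

By (F5) and (F2), the set $\cl_\tau(\{g\})$ contains all atoms $p_{i,j}^{\gamma_j}$.
For the three occurrences $i$ in the false clause, it contains $c_{i,0}$ by (F1), and so $c_{i,K}$ by (F6).
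It therefore contains $f_1,f_2,f_3$, then $s$, and then all of $W$.
For each $j$, the set $\cl_\tau(A_j)$ contains $p_{i,j}^{\gamma_j}$ for all $i$.
Hence it contains $e_N^{\gamma_j}$ and $g$, and again all of $W$.
The rules where $\tau$ differs from $\sigma$ have a body $A_j$ and their head atoms in $W$.
So $\tau$ dominates $\sigma$, as required.

\smallskip\noindent\textbf{From left to right.}
Let $\alpha$ satisfy $\varphi$ and let $T$ contain all atoms.
Let $\sigma$ select according to $\alpha$ in (F1), and select $p_{i,j}^0$ in every rule (F2).
Then $g\in\cl_\sigma(A_j)$ for every $j$.
Suppose that some $\tau$ dominates $\sigma$ and has $s\in\cl_\tau(\{g\})$.
Then
\begin{equation}
s\in\cl_\tau(A_j)\qquad\text{for every }j. \label{f:allj}
\end{equation}
Every rule other than (F1) has an atom of $W$ in its body.
So $\cl_\tau(\emptyset)$ consists of the atoms that $\tau$ selects in (F1), one for each variable.
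As it includes $\cl_\sigma(\emptyset)$, these choices agree with $\alpha$.

Fix $j$, and compute $\cl_\tau(A_j)$ one atom at a time until the first of $g$ and $s$ appears, which happens by \eqref{f:allj}.
Up to that point neither (F5) nor (F9) applies, so the only atoms of $A$ present are those of $A_j$.
No other set $A_{j'}$ is included in $A_j$.
Hence the only $p$-atoms present are those that $\tau$ selects in the rules (F2) with second index $j$.
Each $c_{i,K}$ needs $p$-atoms with $K\ge2$ different second indices, so none is produced and (F8) does not apply.
The atom that appears is therefore $g$, by (F4).
By (F3), there is then a bit $\gamma_j$ such that $\tau$ selects $p_{i,j}^{\gamma_j}$ for \emph{every} $i$.

Let $\gamma=(\gamma_1,\dots,\gamma_K)$, and compute $\cl_\tau(\{g\})$ until $s$ appears.
Up to that point (F9) does not apply, so the only $p$-atoms present are the atoms $p_{i,j}^{\gamma_j}$.
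The atom $s$ comes from (F8).
So for each $t\in\{1,2,3\}$, some $c_{i,K}$ with $t(i)=t$ has been produced.
By (F6), this occurrence has $\gamma(i)=\gamma$ and is false under $\alpha$.
Codes are distinct, so the three occurrences form one clause, and $\alpha$ falsifies it.
This is a contradiction.

\smallskip\noindent\textbf{Width.}
Take one bag for each pair $(i,j)$, in lexicographic order.
It contains
\[
A\ \cup\ \{g,s,f_1,f_2,f_3\}\ \cup\ \{y^0,y^1,\ e_{i-1}^0,e_{i-1}^1,e_i^0,e_i^1,\ p_{i,j}^0,p_{i,j}^1,\ c_{i,j-1},c_{i,j}\},
\]
where $y$ is the variable of occurrence $i$ and the atoms $e_0^\beta$ are omitted.
Every rule, including $r_0$, lies in a bag.
The bags that contain a given atom are consecutive, because the occurrences of each variable are consecutive.
Each bag has at most $\ell+15$ atoms.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:lowerF}}
Let $\varphi$ have $v$ variables.
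After removing repeated clauses we have $m\le8v^3$, and we may assume $m\ge3$.
The program $P_\varphi$ is positive and binary, and it can be built in polynomial time.
The central binomial coefficient at most doubles from $\ell-1$ to $\ell$, so the minimality of $\ell$ gives
\[
\frac{2^\ell}{2\sqrt\ell}\le\binom{\ell}{\lfloor\ell/2\rfloor}\le2K.
\]
By Proposition~\ref{prop:redF}, the pathwidth $k$ is at most $\ell+14$.
As $2^k/\sqrt k$ increases for $k\ge1$, we get $2^k/\sqrt k\le2^{16}K$.
With $c=2^{-18}$,
\[
2^{c\,2^k/\sqrt k}\le2^{K/4}\le(2m)^{1/4}\le2v^{3/4}.
\]
An algorithm as in the statement would thus decide 3-SAT in time $2^{O(v^{3/4})}$, contrary to ETH.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:upperF}}
It suffices to decide whether $\fk P$ strongly entails $\fk Q$.
We use Proposition~\ref{prop:sel}, where only the atoms of $P+Q$ matter.
Compute a tree decomposition of width exactly $k$ in time $2^{O(k^3)}n^{O(1)}$ \citep{Bod96}.
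By duplicating bags, make it a rooted tree with at most two children per node, in which each rule is assigned to a node of its own whose bag contains the atoms of the rule.

\smallskip\noindent\textbf{Local conditions.}
Fix $T$ and a $T$-selection $\sigma$ for $P$, and write $T_t=T\cap\chi(t)$.
A \emph{certificate} consists of a $T$-selection $\tau$ for $Q$ and, for each ordered pair of adjacent nodes $(t,u)$, a closure system $M_{t\to u}$ on $T_t\cap T_u$, subject to two conditions.
To state them, call $H\subseteq T_t$ \emph{locally closed} if it is closed under $\tau(r)\leftarrow b^+(r)$ whenever $t$ carries a rule $r$ of $Q$ with $T\models\Bd(r)$.
At every node $t$ we require:
\begin{enumerate}
\item[(L1)] For each neighbour $u$, the family $M_{t\to u}$ consists of the sets $H\cap\chi(u)$ such that $H$ is locally closed and $H\cap\chi(u')\in M_{u'\to t}$ for all neighbours $u'\ne u$.
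\item[(L2)] If $t$ carries a rule $r$ of $P$ with $T\models\Bd(r)$, then every locally closed $H$ with $H\cap\chi(u)\in M_{u\to t}$ for all neighbours $u$ is closed under $\sigma(r)\leftarrow b^+(r)$.
\end{enumerate}

We claim that a certificate exists iff some $\tau$ dominates $\sigma$.
Fix $\tau$.
Let $M^*_{t\to u}$ consist of the intersections with $T_t\cap T_u$ of the subsets of $T$ that are closed under the selected rules of $Q$ on the side of $t$ of the edge $\{t,u\}$.
These subsets include $T$ and are closed under intersection, so $M^*_{t\to u}$ is a closure system.

The branches at $t$ share only atoms of $\chi(t)$.
Hence closed sets for different branches can be combined whenever they agree with one set $H\subseteq T_t$ on the atoms that each branch shares with $\chi(t)$.
It follows that the families $M^*$ satisfy (L1).
They are its only solution, by induction on the number of nodes on the side of $t$.
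For the same reason, the sets $H$ in (L2) are exactly the intersections with $T_t$ of the members of $\cH_\tau$.
So (L2) holds at all nodes iff $\cH_\tau\subseteq\cH_\sigma$, which proves the claim.

\smallskip\noindent\textbf{Dynamic programming.}
A \emph{position} at $t$ is a choice of $T$ on the atoms in the subtree of $t$, together with a $T$-selection for the rules of $P$ in that subtree.
Let $u$ be the parent of $t$.
The \emph{type} of the position has two components.
The first is $T_t$.
The second is the set of pairs $(M_{t\to u},M_{u\to t})$ for which $\tau$ and the remaining families can be chosen in the subtree so that (L1) and (L2) hold at all its nodes.
At the root, the second component just records whether a certificate exists.
By the claim, strong entailment fails iff some type at the root records that none exists.

A position at $t$ consists of $T_t$, the value of $\sigma$ at $t$ if one is needed, and positions at the children that agree with $T_t$ on shared atoms.
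Its type is determined by $T_t$, that value and the types at the children, since the parts of a certificate in different subtrees interact only through the conditions at $t$.
We can therefore compute the set of all types at each node, from the leaves to the root.

Let $\nu$ be the number of closure systems on $k+1$ elements.
Then $\nu\ge2^{k+1}$, so they can be listed by brute force in time $2^{O(\nu)}$.
A node has at most $2^{k+1}2^{\nu^2}$ types.
Computing one type from those of the children takes time $\nu^{O(1)}$, by trying all values of the at most six families at $t$ and of $\tau$ at $t$.
The total time is $2^{O(\nu^2)}n^{O(1)}$, and $\nu^2=2^{O(2^k/\sqrt k)}$ by \eqref{f:moore}.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:sched}}
We reduce from bin packing, which asks whether items of positive integer sizes $n_1,\dots,n_J$ fit into $m$ bins of capacity $B$.
It is NP-complete with all numbers written in unary \citep{GJ79}.

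Over the letters $\mathtt U$, $\mathtt D$ and $*$, form the \emph{clock} word $((\mathtt{UD})^B*)^m$ and, for each item $j$, the \emph{job} word $(\mathtt U{*}\mathtt D{*})^{n_j}$.
The $m$ blocks $(\mathtt{UD})^B$ are the \emph{windows} of the clock.
Each word of length $L$ receives its own list of $L+1$ events.
Call a set $E$ of events \emph{safe} if the following hold:
\begin{enumerate}
\item[(S1)] $E$ meets each list in an initial segment. If this segment has length $i$ with $1\le i\le L$, the word is \emph{active} and \emph{shows} its $i$-th letter. Otherwise it shows nothing.
\item[(S2)] At most one job is active.
\item[(S3)] If a job is active, then the clock shows $\mathtt U$ or $\mathtt D$, and the job shows $*$ or the same letter as the clock.
\end{enumerate}

Number the events list by list, with the clock first.
Condition (S1) fails exactly when two consecutive bits of one list are $0,1$.
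When (S1) holds, a word shows its $i$-th letter exactly when its bits $i$ and $i+1$ are $1,0$.
The transition functions may depend on the position.
So a checker for safety only has to remember the previous bit, whether the clock shows $\mathtt U$, $\mathtt D$ or neither, and whether an active job has been seen.
With one rejecting sink, this makes $2\cdot3\cdot2+1=13$ states.

Suppose there is a schedule, and let the events happen in that order.
While a job is active, the clock stays in one window by (S3).
Put the item in the corresponding bin.
By (S2), the jobs of one window are active one after another.
If their sizes sum to $S$, the letters other than $*$ that they show spell $(\mathtt{UD})^S$.
By (S3), the clock shows these letters at the same moments.
Consecutive letters differ, so they occupy strictly increasing positions of the window.
Thus $S\le B$.

Conversely, take a packing.
Give each job $n_j$ consecutive pairs $\mathtt{UD}$ in the window of its bin, with different jobs receiving disjoint pairs.
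Run through the events of the clock.
Whenever it reaches a letter given to a job, perform the next two events of that job, so that it shows this letter and then $*$.
If that was the last $*$ of the job, also perform its final event.
All the sets of events reached in this way are safe.
\end{proofof}

\begin{proofof}{Proposition~\ref{prop:redJ}}
Write $P$ for $P_\cA$.

\smallskip\noindent\textbf{From left to right.}
Suppose that $\pi_1,\dots,\pi_N$ is a schedule.
Let $R$ consist of
\[
x_{\pi_j}\leftarrow a_{\pi_1}\wedge\dots\wedge a_{\pi_{j-1}}\quad(1\le j\le N)
\qquad\text{and}\qquad
g\leftarrow a_1\wedge\dots\wedge a_N,
\]
and let $T$ contain all atoms of $P$.
Then $T\in\JM(P+r_0+R)$: derive $x_{\pi_1},a_{\pi_1},\dots,x_{\pi_N},a_{\pi_N},g$, then $s$ by $r_0$, and then the rest by (J10).

Suppose that $T$ has a derivation in $P+R$, and let $\Delta$ be its part before $s$.
No rule (J10) is used in $\Delta$.
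The atom $s$ comes from (J4) or (J9), and in both cases $\Delta$ contains $u$, and so some $c_i$.
Let $j$ be least such that $c_{\pi_j}$ is in $\Delta$, and put $E=\{\pi_1,\dots,\pi_{j-1}\}$.

Within $\Delta$, the atoms $a_i$ and $c_i$ can only come from the same rule (J1).
So $a_{\pi_j}$ is not in $\Delta$, and therefore neither is $g$.
For an event $i$ that follows $\pi_j$ in the schedule, $x_i$ can then come neither from $R$ nor from (J2).
Its only remaining source is (J5), which is also the only source of $v_i$.
Since $a_i$ needs $x_i$, the atoms $a_i$ and $v_i$ are not both in $\Delta$.

Thus (J8) is not used in $\Delta$ for any $i\notin E$.
By the choice of $j$, rule (J7) is not used for any $i\in E$.
By induction on $i$, an atom $z_{i,q}$ can occur in $\Delta$ only if $q$ is the $i$-th state of the run of $\cA$ on $E$.
As $E$ is accepted, $s$ does not come from (J9), and as $g$ is missing, it does not come from (J4).
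This contradiction shows that $P\not\eqJ P+r_0$.

\smallskip\noindent\textbf{From right to left.}
Suppose there is no schedule, and let $R$ be any program.
Since $r_0$ is a tautology, $\JM(P+R)\subseteq\JM(P+r_0+R)$.
For the converse, let $T\in\JM(P+r_0+R)$ have a derivation $\Delta$.
We may assume that $\Delta$ uses $r_0$, necessarily to derive $s$ after $g$.
Since $T$ satisfies (J10), it contains all atoms of $P$ and satisfies all bodies of $P$.

It is enough to take an initial part of $\Delta$ that ends before $s$, and extend it by rules of $P$ to a derivation that ends in $s$.
Indeed, we can then add the missing atoms of $P$ by (J10), and finally the remaining atoms of $T$ in the order and with the rules of $\Delta$.
These last rules belong to $R$ and are still unused.
In what follows we skip any atom that is already present.
Note that a definite rule whose head is missing cannot have been used.

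Let $\Delta_0$ be the part of $\Delta$ before $s$.
It contains $g$.
If it contains $u$, we append $s$ by (J4).
If it contains some $c_i$, we append $u$ and $s$ by (J3) and (J4).
If it leaves the rule (J1) of some event $i$ unused, we append $x_i$, $c_i$, $u$ and $s$ by (J2), (J1), (J3) and (J4).

In the remaining case, $\Delta_0$ does not contain $u$, and it derives every $a_i$ by (J1).
Order the events by the positions of the atoms $a_i$ in $\Delta_0$.
This order is not a schedule, so there is an event $e$ whose set $E$ of predecessors is rejected.
Let $\Delta_1$ be the part of $\Delta_0$ before $a_e$.
It contains $x_e$ and all $a_i$ with $i\in E$.
It uses no rule (J1) with $i\notin E$, and it uses no rule (J5), since $u$ is missing.
We can therefore append, in this order:
\begin{itemize}
\item $c_e$ by (J1), and $u$ by (J3);
\item $v_i$ by (J5), for each $i\in E$;
\item $x_i$ by (J5) and $c_i$ by (J1), for each $i\notin E\cup\{e\}$;
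\item the atoms $z_{i,q_i}$ along the run of $\cA$ on $E$, by (J6)--(J8).
\end{itemize}
The run ends in a rejecting state, so (J9) gives $s$.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:JM}}
For membership in coNP, guess an ordered context as in Lemma~\ref{lem:ord}(b).
By Lemma~\ref{lem:ord}(c), we can check in polynomial time that $U$ belongs to exactly one of $\JM(P+O)$ and $\JM(Q+O)$.

Hardness follows from Propositions~\ref{prop:sched} and~\ref{prop:redJ}.
The program $P_\cA$ is positive and binary, has at most three atoms per body, and can be built in polynomial time.
For $i=1,\dots,N$, take the bag
\[
\{g,u,s,\ x_i,a_i,c_i,v_i\}\ \cup\ \{z_{i-1,q},\,z_{i,q} : q\text{ is a state}\}.
\]
These bags form a path decomposition of $P_\cA+r_0$.
With $13$ states, each has $7+26=33$ atoms, so the width is $32$.
\end{proofof}

\end{document}
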